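\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,amsthm,enumitem}
\usepackage{algorithmic,algorithm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1;#2\rangle}

\begin{document}

\title{Local and Global Uniform Convexity Characterize the Rate of Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many iterations the Frank-Wolfe algorithm can spend halving its error on an arbitrary convex body, for smooth convex objectives with nonvanishing gradient. Up to absolute constants, and above a threshold that does not depend on the accuracy, the answer is an explicit function of the diameters of the caps of the body. The classical curvature assumptions are therefore necessary: the algorithm has a uniform linear rate if and only if the body is strongly convex, and a uniform rate $\mathcal{O}(t^{-p/(p-2)})$ if and only if it is uniformly convex of power type $p>2$. We also prove a local version. With short or Armijo steps, a \emph{scaling inequality} at the solution alone gives the full rate $\mathcal{O}(t^{-p/(p-2)})$, which closes a gap left by Kerdreux, d'Aspremont and Pokutta. With exact line search the gap cannot be closed, and the sharp dimension-free exponent is $(p-1)/(p-2)$. We conclude with sharp rates for Euclidean projections and $\ell_p$ balls.
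\end{abstract}

\section{Introduction}
The Frank-Wolfe algorithm \cite{FW56} minimizes a smooth convex function $f$ over a compact convex set $\C$ with one linear minimization per iteration. Its error after $t$ iterations is $\mathcal{O}(1/t)$, and it has been known since \cite{LP66} that the error is much smaller when $\C$ is curved and $\nabla f$ does not vanish. Kerdreux, d'Aspremont and Pokutta \cite{KdP21} organized the relevant curvature assumptions into two lists of equivalent conditions, one global and one attached to a single boundary point. They put forward the local list as an explanation of the rates seen in practice.

Two things are missing for this explanation to be complete. First, the conditions are only known to be sufficient, so the algorithm might be just as fast on other sets for other reasons. Second, the rates proved under the local conditions are weaker than the global ones, so curvature at the solution might account for only part of the acceleration. This paper addresses both points.

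\subsection*{Caps}
For a vector $d$, the \emph{height} of $x\in\C$ is $H_d(x)\triangleq\sigma_\C(d)-\ip{d}{x}\geq0$, where $\sigma_\C$ is the support function. The \emph{cap} of depth $h$ is $\{x\in\C~|~H_d(x)\leq h\}$, and $\Delta_d(h)$ denotes its diameter. For objectives with $L$-Lipschitz gradient, the central quantity is
\begin{equation}\label{eq:kappa}\tag{Cap-Condition}
\kappa_d(\epsilon)\triangleq L\,\sup_{h\geq\epsilon}\frac{\Delta_d(h)^2}{h}.
\end{equation}
Up to a factor two, $\Delta_d$ is the inverse of the local modulus of rotundity studied in \cite{KdP21}. In particular, for $x^*\in\C$ of height zero and $p\geq2$, the bound $\Delta_d(h)=\mathcal{O}(h^{1/p})$ amounts to the existence of $\alpha>0$ with
\begin{equation}\label{eq:local}\tag{Local-Scaling}
\ip{d}{x^*-x}\geq\alpha\|x^*-x\|^p\qquad\text{for all }x\in\C .
\end{equation}

\subsection*{Upper Bounds for Frank-Wolfe}
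Suppose that the norm of $\nabla f$ is bounded below on $\C$. The algorithm then converges linearly on strongly convex sets \cite{LP66,DR70}, and at rate $\mathcal{O}(t^{-p/(p-2)})$ on uniformly convex sets of power type $p>2$ \cite{KdP20}. For $p=2$, Dunn \cite{Dun79} showed that it suffices to have \eqref{eq:local} at the solution $x^*$, with $d=-\nabla f(x^*)$. For $p>2$, this local assumption gives the smaller exponent $\frac{p(p-1)}{(p+1)(p-2)}$ in \cite[Theorem 2.5]{KdP20}, where the gap with the global exponent is left open. For strongly convex objectives whose gradient may vanish, global uniform convexity gives $\mathcal{O}(t^{-p/(p-1)})$ \cite{GH15,KdP20}.

\subsection*{Lower Bounds for Frank-Wolfe}
The lower bounds we know of concern particular kinds of sets. The zigzag towards a face of a polytope goes back to \cite{CC68,Wol70}, and the simplex gives lower bounds in high dimension \cite{Jag13,Lan13}. For curved sets and strongly convex objectives, \cite{HDZ26} proves that $t^{-2}$ is tight on the Euclidean ball, and \cite{HRP26} that $t^{-p/(p-1)}$ is tight for $p\geq3$. Such results show that an exponent cannot be improved over a class of sets. They do not say what happens on a given set.

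\subsection*{Contributions}
Our main result, Theorem \ref{th:main}, shows that \eqref{eq:kappa} is the worst-case time needed to halve the error, on every convex body and in every norm. It has a global and a local form, which add algorithmic items to the two lists of \cite{KdP21}.

The global form gives converses to the theorems of \cite{LP66} and \cite{KdP20}. For short steps, Armijo steps and exact line search alike, the fast rates hold uniformly over objectives if and only if the set is uniformly convex of the corresponding power type (Theorem \ref{th:global}).

The local form shows that \eqref{eq:local} gives the full exponent $p/(p-2)$ for short and Armijo steps, and that it is also necessary, in the sense of Theorem \ref{th:local}. Exact line search attains the same exponent on quadratic or strongly convex objectives. On general objectives it can be polynomially slower than short steps, and its sharp dimension-free exponent is $(p-1)/(p-2)$ (Theorem \ref{th:ls}). For $p=4$, the known exponent $6/5$ thus becomes $2$ for short steps and $3/2$ for exact line search.

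Finally, we show that the rate of \cite{GH15} also needs curvature at one point only. For Euclidean projections, we construct single infinite runs that match the upper bounds at all times.

Our lower bounds are worst-case over the starting point and over ties in the algorithm. The hard objectives in Theorem \ref{th:main} are quadratics of rank at most one. We do not know whether well-conditioned objectives would do on every convex body.

\subsection*{Related Works.}
Step rules of Armijo type for Frank-Wolfe are studied in \cite{Dun80}. Other sufficient conditions for acceleration include the growth properties of \cite{Pen23} and the local dual sharpness of \cite{Pok26}, which constrains the set together with its oracle around a reference set. The idea of building slow runs backwards in time was used for the Euclidean ball in \cite{HDZ26}. We give geometric backward steps that need no formula for the boundary. Our results concern the Frank-Wolfe algorithm itself. Other methods based on linear minimization can be faster on curved sets, see \cite{GL26,Opt26} for their complexity. In statistics, \cite{YY26} shows that the local growth of the support function governs the local minimax risk of linear stochastic optimization.

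\subsection*{Outline.}
Section \ref{sec:prelim} recalls the algorithm and collects elementary facts. Section \ref{sec:halving} proves the main theorem. Sections \ref{sec:global} and \ref{sec:local} derive the global and local equivalences, and Section \ref{sec:applications} contains the applications.

\subsection*{Notations}
We fix a norm $\|\cdot\|$ on $\R^m$ with dual norm $\|\cdot\|_\star$. The set $\C\subset\R^m$ is compact and convex, not necessarily symmetric, with diameter $D>0$ and normal cones $N_\C(x)$. Its width along $d$ is $W_d\triangleq\max_\C H_d\leq D\|d\|_\star$. An \emph{objective} is a convex function $f:\R^m\to\R$ with $\|\nabla f(x)-\nabla f(y)\|_\star\leq L\|x-y\|$, where $L>0$ is fixed. We write $f^*\triangleq\min_\C f$ and $h_t\triangleq f(x_t)-f^*$.

\section{Preliminaries}\label{sec:prelim}

\begin{algorithm}[H]
\caption{Frank-Wolfe algorithm}\label{algo:FW}
\begin{algorithmic}
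\STATE \textbf{Input:} $x_0\in\C$.
\FOR{$t=0,1,\ldots$}
\STATE Choose $v_t\in\operatorname{argmin}_{v\in\C}\ip{\nabla f(x_t)}{v}$ and set $g_t=\ip{\nabla f(x_t)}{x_t-v_t}$.
\STATE Choose $\gamma_t\in[0,1]$ and set $x_{t+1}=x_t+\gamma_t(v_t-x_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By convexity, $g_t\geq h_t$. If $g_t=0$ we take $\gamma_t=0$. Otherwise we consider three rules. The \emph{short step} is
\[
\bar\gamma_t\triangleq\min\Big\{1,\frac{g_t}{L\|v_t-x_t\|^2}\Big\}.
\]
The \emph{Armijo step} is the largest $\gamma\in[0,1]$ such that
\begin{equation}\label{eq:armijo}
f(x_t+\gamma(v_t-x_t))\leq f(x_t)-\gamma g_t/2 .
\end{equation}
\emph{Exact line search} takes any minimizer of $f$ on $[x_t,v_t]$. When $f$ is quadratic, this minimizer is unique and coincides with the Armijo step.

By smoothness, $\bar\gamma_t$ satisfies \eqref{eq:armijo}. By convexity, so does every step between the short step and the Armijo step, and we call these steps \emph{safe}. A \emph{run} is any finite or infinite sequence that Algorithm \ref{algo:FW} can produce with safe steps or exact line search. A block of consecutive iterates of a run is again a run.

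Every such step decreases $f$ by at least $\max_{\gamma\in[0,1]}\{\gamma g_t-\frac L2\gamma^2\|v_t-x_t\|^2\}\geq\bar\gamma_tg_t/2$. Indeed, a safe step equals $1$ when $\bar\gamma_t=1$, and the maximum equals $\bar\gamma_tg_t/2$ when $\bar\gamma_t<1$. The classical analysis \cite{Jag13} therefore gives
\begin{equation}\label{eq:classical}
h_t\leq 2LD^2/(t+2)\qquad\text{for }t\geq1 .
\end{equation}
We also use the standard inequality \cite[Theorem 2.1.5]{Nes18}, valid for $x\in\C$ and a minimizer $x^*$ of $f$ on $\C$,
\begin{equation}\label{eq:coco}
\|\nabla f(x)-\nabla f(x^*)\|_\star^2\leq2L\big(f(x)-f^*-\ip{\nabla f(x^*)}{x-x^*}\big)\leq 2L(f(x)-f^*).
\end{equation}

\begin{definition}[Stall]
A stall of length $T$ and level $h_0$ is a run $x_0,\ldots,x_T$ with $h_T\geq h_0/2>0$.
\end{definition}

Along a stall, $g_t\geq h_0/2$ and the total decrease is at most $h_0/2$. Hence
\begin{equation}\label{eq:sum}
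\sum_{t<T}\bar\gamma_t\leq2,\qquad\text{and}\qquad\sum_{t<T}\gamma_t\leq2\ \text{ if the steps are safe}.
\end{equation}

\begin{definition}[Order]
A family of runs has order $\theta\in]0,1]$ if there is $A>0$ such that all its runs satisfy $h_t\leq At^{-1/\theta}$ for $t\geq1$. It has order $0$ if there is $A>0$ such that all its runs satisfy $h_t\leq2^{-\lfloor t/A\rfloor}h_0$.
\end{definition}

Thus order $1-2/p$ means a uniform linear rate for $p=2$, and a uniform rate $\mathcal{O}(t^{-p/(p-2)})$ for $p>2$.

\begin{lemma}[Stalls and Rates]\label{lem:order}
Consider $\theta\in[0,1]$ and a family of runs that contains all blocks of its runs. It has order $\theta$ if and only if there is $B>0$ such that its stalls of any level $h$ have length at most $B(1+h^{-\theta})$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:order}]
If the family has order $\theta$, a stall of level $h$ has length at most $(2A/h)^\theta$ when $\theta>0$, and at most $2A$ when $\theta=0$. Conversely, for $\theta=0$ take $A=\lfloor2B\rfloor+1$. For $\theta>0$ and $\epsilon>0$, the times $t\geq1$ with $h_t\in]2^k\epsilon,2^{k+1}\epsilon]$ form a stall, and by \eqref{eq:classical} there are none unless $2^k\epsilon<LD^2$. The number of times $t\geq1$ with $h_t>\epsilon$ is thus at most
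\[
\sum_{k\geq0}\big((1+B)(LD^2)^\theta+B\big)(2^k\epsilon)^{-\theta}=B'\epsilon^{-\theta}.
\]
Since $(h_t)$ is nonincreasing, $h_t\leq(B'/t)^{1/\theta}$.
\end{proof}

\begin{lemma}[Caps and Scaling Inequalities]\label{lem:caps}
Consider $x^*\in\C$, $d\in N_\C(x^*)$ with $W_d>0$, and $p\geq2$.
\begin{enumerate}[label=(\alph*)]
\item The supremum in \eqref{eq:kappa} is attained, and $\kappa_d(\epsilon)/k\leq\kappa_d(k\epsilon)\leq\kappa_d(\epsilon)$ for $k\geq1$.
\item If \eqref{eq:local} holds, then $\kappa_d(\epsilon)\leq4L\alpha^{-2/p}\epsilon^{2/p-1}$.
\item If $\kappa_d(\epsilon)\leq B(1+\epsilon^{2/p-1})$ for all $\epsilon>0$, then \eqref{eq:local} holds with $\alpha^{-2/p}=B(1+W_d^{1-2/p})/L$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:caps}]
The function $\Delta_d$ is bounded and nondecreasing. Shrinking a cap towards $x^*$ shows that $\Delta_d(h)/h$ is nonincreasing. So $\Delta_d$ is continuous on $]0,\infty[$, and (a) follows. For (b), note that $\Delta_d(h)\leq2(h/\alpha)^{1/p}$. For (c), let $x\in\C$ and $\epsilon>0$ with $H_d(x)\leq\epsilon\leq W_d$. Then $L\|x-x^*\|^2\leq\epsilon\kappa_d(\epsilon)\leq B(1+W_d^{1-2/p})\epsilon^{2/p}$, and we let $\epsilon$ tend to $H_d(x)$.
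\end{proof}

\section{Caps and Halving Times}\label{sec:halving}
We bound the length of stalls from above in Section \ref{ssec:upper} and from below in Section \ref{ssec:lower}. Global statements concern objectives with $\inf_\C\|\nabla f\|_\star\geq c>0$ and involve
\[
\kappa^c(\epsilon)\triangleq\sup_{\|d\|_\star=c}\kappa_d(\epsilon).
\]
Local statements concern objectives for which a given vector $d$ is a nearly optimal dual solution. We measure this by the \emph{dual error}
\begin{equation}\label{eq:eta}
\eta_f(d)\triangleq f^*-\Big(\min_{x\in\C}\{f(x)+\ip dx\}-\sigma_\C(d)\Big)=\max_{x\in\C}\big\{H_d(x)-(f(x)-f^*)\big\}\geq0 .
\end{equation}
By convexity, $\eta_f(d)=0$ when $d=-\nabla f(x^*)$ for a minimizer $x^*$ of $f$ on $\C$.

\subsection{Upper Bounds}\label{ssec:upper}
Under a local assumption, an individual oracle answer $v_t$ can be much higher than the iterate, and so very far from it. Earlier analyses pay for this at every step. However, height is an affine function and the iterates stay low, so the answers must be low on average. This gives item (a) below. Item (b) is the classical argument of \cite{LP66,KdP20}, written with caps.

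\begin{proposition}[Short Stalls]\label{prop:upper}
Consider a stall of length $T$ and level $h_0$.
\begin{enumerate}[label=(\alph*)]
\item If its steps are safe and $\eta_f(d)\leq\lambda h_0$, then $T\leq2+10(1+\lambda)\kappa_d(h_0)$.
\item If $\inf_\C\|\nabla f\|_\star\geq c$, then $T\leq2+4\kappa^c(h_0)$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:upper}]
(a) Let $Y\triangleq(1+\lambda)h_0$. By \eqref{eq:eta}, $0\leq H_d(x_t)\leq Y$ for all $t$. Summing the identity $H_d(x_{t+1})=(1-\gamma_t)H_d(x_t)+\gamma_tH_d(v_t)$ and using \eqref{eq:sum}, we get
\[
\sum_{t<T}\gamma_tH_d(v_t)=H_d(x_T)-H_d(x_0)+\sum_{t<T}\gamma_tH_d(x_t)\leq3Y .
\]
With $Y_t\triangleq\max\{Y,H_d(v_t)\}$, it follows that $\sum_{t<T}\gamma_tY_t\leq5Y$. Both $x_t$ and $v_t$ lie in the cap of depth $Y_t\geq h_0$, so $L\|v_t-x_t\|^2\leq\kappa_d(h_0)Y_t$. Whenever $\bar\gamma_t<1$, we thus have
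\[
\gamma_tY_t\geq\frac{g_tY_t}{L\|v_t-x_t\|^2}\geq\frac{h_0}{2\kappa_d(h_0)} .
\]
There are at most $10(1+\lambda)\kappa_d(h_0)$ such steps, and at most two others by \eqref{eq:sum}.

(b) Let $d_t$ be the vector $-\nabla f(x_t)$ scaled down to norm $c$. Then $H_{d_t}(v_t)=0$ and $H_{d_t}(x_t)\leq g_t$. As $g_t\geq h_0/2$, we get $L\|v_t-x_t\|^2\leq g_t\kappa^c(h_0/2)\leq2g_t\kappa^c(h_0)$. Hence $\bar\gamma_t\geq\min\{1,1/(2\kappa^c(h_0))\}$, and \eqref{eq:sum} concludes.
\end{proof}

\begin{remark}\label{rem:sc}
If $f$ is $\mu$-strongly convex, exact line search satisfies $\bar\gamma_t\leq\gamma_t\leq(L/\mu)\bar\gamma_t$. The proof of (a) then applies, with $10$ replaced by $10L/\mu$.
\end{remark}

\subsection{Lower Bounds}\label{ssec:lower}
We now turn a wide cap into a long stall. This is easy for short steps. For exact line search, a single oracle answer near the solution can end the stall, and we have no information on the boundary with which to exclude such answers. We project $\C$ onto a plane and distinguish two cases. If the projected boundary is nearly flat, there is a zigzag that sustains itself. Otherwise, every point of a suitable region has a predecessor, and we build the run backwards.

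\begin{proposition}[Long Stalls]\label{prop:lower}
Assume $W_d>0$ and $\kappa\triangleq\kappa_d(\epsilon)\geq\max\{25600,\,100LD^2/W_d\}$. Then there is a stall of length $T=\lfloor\kappa/25600\rfloor$ and level $h_0\geq\epsilon/200$
\begin{enumerate}[label=(\alph*)]
\item with short steps, for the affine objective $f=H_d$;
\item with exact line search (equivalently, Armijo steps), for a quadratic objective $f$ such that $\eta_f(d)\leq3400h_0$ and $\|\nabla f\|_\star\geq\|d\|_\star/3$ on $\R^m$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $h\geq\epsilon$ attain the supremum in \eqref{eq:kappa} and let $R\triangleq\Delta_d(h)$, so that $\kappa=LR^2/h$. The assumption on $\kappa$ gives
\begin{equation}\label{eq:small}
h\leq\frac{R^2W_d}{100D^2},\qquad\text{hence}\qquad h\leq\frac{W_d}{100}\quad\text{and}\quad\frac hR\leq\frac{\|d\|_\star}{100}.
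\end{equation}
Fix $x^*\in\C$ of height zero, and $q_\pm$ in the cap of depth $h$ with $\|q_+-q_-\|=R$.

\medskip
(a) Take $z\in\C$ of height $h$. The points $(q_\pm+z)/2$ have heights in $[h/2,h]$, and one of them, which we take as $x_0$, is at distance at least $R/4$ from $x^*$. With $v_t=x^*$, the iterates are $x_t=x^*+\omega_t(x_0-x^*)$, with $h_t=\omega_th_0$ and
\[
\omega_t-\omega_{t+1}\leq\frac{h_0}{L\|x_0-x^*\|^2}\leq\frac{16}{\kappa}.
\]
Hence $\omega_T\geq1/2$.

\medskip
(b) \emph{Reduction to the plane.} Choose $e$ with $\|e\|_\star=1$ and $\ip e{q_+-q_-}=R$. Set
\[
\Pi(x)\triangleq\big(\ip e{x-x^*}/R,\ H_d(x)/h\big),\qquad\K\triangleq\Pi(\C).
\]
The compact convex set $\K$ contains the origin. By maximality of $h$, all $(a,b)\in\K$ satisfy
\begin{equation}\label{eq:growth}
b\geq0\qquad\text{and}\qquad|a|\leq\max\{1,\sqrt b\}.
\end{equation}
Its lower boundary is the graph of a continuous convex function $\psi$ on a compact interval.

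Let $P_\pm=(a_\pm,b_\pm)$ minimize $b\mp4a$ over $\K$. Comparison with the origin gives $b_\pm\leq4|a_\pm|$, so $|a_\pm|\leq4$ and $b_\pm\leq16$ by \eqref{eq:growth}. Let $a'$ and $a'+1$ be the first coordinates of $\Pi(q_-)$ and $\Pi(q_+)$. Comparison with these two points gives $a_-\leq a'+1/4$ and $a_+\geq a'+3/4$. Thus
\begin{equation}\label{eq:J}
[a_-,a_+]\text{ contains an interval of length }1/2\text{ on which }0\leq\psi\leq1 .
\end{equation}
The chord $[P_-,P_+]$ has slope $s_0\in[-4,4]$. Let $\Lambda$ be the largest affine minorant of $\psi$ with slope $s_0$, and let $\beta\triangleq b_\pm-\Lambda(a_\pm)\geq0$. By convexity, $0\leq\psi-\Lambda\leq\beta$ on $[a_-,a_+]$, and $\psi-\Lambda$ vanishes at some $a_0\in[a_-,a_+]$.

For $\bar a\in[a_-,a_+]$ to be chosen, define
\[
u\triangleq a-\bar a,\qquad y\triangleq b-\Lambda(a),\qquad\Phi\triangleq y+\frac\kappa2u^2,\qquad f\triangleq h\,\Phi\circ\Pi .
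\]
The Hessian of $f$ is $Lee^{T}$, so $f$ is an objective. A run for $\Phi$ on $\K$ with exact line search lifts to a run for $f$ on $\C$: it suffices to choose preimages of the starting point and of the oracle answers.

Each gradient of $f$ has the form $se-d$ with $s\in\R$. Its norm is at least $\|d\|_\star-|s|$, and also at least $|s|-h/R$, by pairing with $q_+-q_-$. Averaging these bounds and using \eqref{eq:small} gives $\|\nabla f\|_\star\geq\|d\|_\star/3$. Moreover,
\[
\frac{\eta_f(d)}h=\max_\K(b-\Phi)+\min_\K\Phi\leq\Big(\Lambda(\bar a)+\frac{s_0^2}{2\kappa}\Big)+\big(\psi(\bar a)-\Lambda(\bar a)\big)\leq17 .
\]
It therefore remains to find a stall for $\Phi$ on $\K$ of length $T$ and level at least $1/200$.

From now on we use the coordinates $(u,y)$. We have $y\geq0$ on $\K$, and $P_\pm=(u_\pm,\beta)$. The point $P_+$ minimizes $y-(4-s_0)u$ over $\K$, and $P_-$ minimizes $y+(4+s_0)u$. At a point with first coordinate $-s/\kappa$, the oracle answers are the minimizers of $y-su$ over $\K$.

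\medskip
\emph{The curved case $\beta\geq1/100$.} Choose $\bar a=a_0$. Then $(0,0)\in\K$ and $\min_\K\Phi=0$. Comparing $P_\pm$ with $(0,0)$ gives $\pm u_\pm\geq\beta/8$, so $\K$ contains the triangle $\{8|u|\leq y\leq\beta\}$. In particular it contains
\[
\mathcal{S}\triangleq\big\{(u,y)~\big|~|u|\leq8/\kappa,\ y\geq1/200,\ \Phi(u,y)\leq1/100\big\}.
\]
We claim that each $x'=(u',y')\in\mathcal{S}$ with $\Phi(x')\leq1/100-128/\kappa$ is reached in one step from some $x\in\mathcal{S}$ with $\Phi(x)\leq\Phi(x')+128/\kappa$.

Assume $u'\geq0$, the other case being symmetric. The line through $x'$ orthogonal to $\nabla\Phi(x')$ is the graph of $A(u)\triangleq y'-\kappa u'(u-u')$. We have $x'\in\K$, $u'\leq u_+$ and $A(u_+)\leq y'\leq\beta$. So this line meets the lower boundary of $\K$ at a point $v$ with first coordinate in $[u',u_+]$. The lower boundary has a supporting line of slope $0$ at the origin, and one of slope at most $8$ at $P_+$. Hence $v$ minimizes $y-su$ over $\K$ for some $s\in[0,8]$. Let
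\[
x\triangleq\big(-s/\kappa,\ A(-s/\kappa)\big).
\]
Then $v$ is an oracle answer at $x$. Furthermore $x'\in[x,v]$, and $x'$ minimizes $\Phi$ on the whole line. Finally, $A(-s/\kappa)\geq y'$ and $\Phi(x)-\Phi(x')=\frac\kappa2(u'+s/\kappa)^2\leq128/\kappa$. So $x\in\mathcal{S}$, and the claim is proved.

Since $128T/\kappa\leq1/200$, we can apply the claim $T$ times, starting from $(0,1/200)$. Read forwards, the resulting sequence is a run that starts at a value in $[1/200,1/100]$ and ends at the value $1/200$. This is the required stall.

\medskip
\emph{The flat case $\beta<1/100$.} Choose $\bar a=(a_-+a_+)/2$. Then $P_\pm=(\pm\ell,\beta)$ with $\ell\geq1/4$, and $0\leq\min_\K\Phi\leq\beta$. On the interval in \eqref{eq:J} we have $-\beta\leq\Lambda\leq1$, so $|s_0|<3$.

We first find a starting point. By \eqref{eq:small} and \eqref{eq:growth}, $\K$ contains a point with $b=100$ and $|a|\leq10$. Since $\Lambda(0)\leq0$, this point has $y\geq70$ and $|u|\leq14$. It forms a triangle with $P_\pm$, in which the points with $y=1/10$ give it weight at most $1/700$. The triangle therefore contains $[-1/5,1/5]\times\{1/10\}$, and we can start from $x_0=(-1/\kappa,1/10)$.

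We show by induction that the iterates $x_t=(u_t,y_t)$ with $t\leq T$ satisfy
\begin{equation}\label{eq:invariant}
\frac1{50\ell}\leq\kappa|u_t|\leq1,\qquad\frac1{20}\leq y_t\leq\frac1{10},\qquad\Phi(x_t)\geq\Phi(x_0)-\frac{2t}\kappa .
\end{equation}
This is true for $t=0$. By symmetry, assume $s\triangleq-\kappa u_t>0$, and let $(u_v,y_v)$ be any oracle answer. Since $s<4-s_0$, monotonicity of minimizers in the slope gives $u_v\leq\ell$. Comparison with $P_+$ gives $0\leq y_v\leq\beta-s(\ell-u_v)$. Thus $y_v\leq1/100$ and $u_v\geq\ell/2$, so that $u_v-u_t\in[\ell/2,2\ell]$. The minimizer of $\Phi$ on the line through $x_t$ and $(u_v,y_v)$ has a first coordinate $u'$ given by
\[
\kappa u'=\frac{y_t-y_v}{u_v-u_t}\in\Big[\frac1{50\ell},\frac1{5\ell}\Big].
\]
As $u_t<0<u'\leq1/\kappa<u_v$, this minimizer lies on the segment, so $u_{t+1}=u'$ and $y_{t+1}\leq y_t$. The decrease of $\Phi$ is $\frac\kappa2(u_{t+1}-u_t)^2\leq2/\kappa$. Consequently $y_{t+1}\geq\frac1{10}-\frac{2T}\kappa-\frac1{2\kappa}\geq\frac1{20}$, which proves \eqref{eq:invariant}.

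The initial error is at least $9/100$ and the total decrease is at most $2T/\kappa<1/100$. So this run is the required stall.
\end{proof}

When $\C$ is strictly convex, these runs involve no ties. They are determined by $f$ and $x_0$.

\subsection{The Halving Time}
Fix one of the three step rules. The \emph{global halving time} $\tau^c(\epsilon)$ is the largest length of a stall of level $h_0\geq\epsilon$, over all objectives with $\inf_\C\|\nabla f\|_\star\geq c$. The \emph{local halving time} $\tau_d(\epsilon)$ is the largest length of a stall of level $h_0\geq\epsilon$ with $\eta_f(d)\leq3400h_0$. The last condition says that $d$ solves the dual problem about as accurately as the iterates solve the primal one. Any larger numerical constant would serve equally well.

\begin{theorem}[Halving Time of Frank-Wolfe]\label{th:main}
There is an absolute constant $M$ such that the following holds for every dimension, norm and compact convex set $\C$, and all $L,c,\epsilon>0$.
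\begin{enumerate}[label=(\alph*)]
\item (Global) Let $W\triangleq\min_{\|d\|_\star=1}W_d$ be positive, and assume $\kappa^c(\epsilon)\geq M\big(1+LD^2/(cW)\big)$. For short steps, Armijo steps and exact line search,
\[
\kappa^c(\epsilon)/M\leq\tau^c(\epsilon)\leq M\kappa^c(\epsilon).
\]
\item (Local) Let $W_d>0$, and assume $\kappa_d(\epsilon)\geq M(1+LD^2/W_d)$. For short steps and Armijo steps, and for exact line search restricted to quadratic objectives,
\[
\kappa_d(\epsilon)/M\leq\tau_d(\epsilon)\leq M\kappa_d(\epsilon).
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:main}]
We take $M=10^8$, with no attempt to optimize. The upper bounds follow from Proposition \ref{prop:upper}. For the lower bound in (b), apply Proposition \ref{prop:lower} with $200\epsilon$ in place of $\epsilon$, and use $\kappa_d(200\epsilon)\geq\kappa_d(\epsilon)/200$. For (a), choose $d$ with $\|d\|_\star=c$ and $\kappa_d(\epsilon)\geq\kappa^c(\epsilon)/2$. Then
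\[
\kappa_{3d}(200\epsilon)=\tfrac13\kappa_d(200\epsilon/3)\geq\kappa^c(\epsilon)/400 .
\]
Apply Proposition \ref{prop:lower} to $3d$ and $200\epsilon$. Its objectives satisfy $\|\nabla f\|_\star\geq c$.
\end{proof}

\begin{remark}
The thresholds do not depend on $\epsilon$, and below them Proposition \ref{prop:upper} bounds the halving times by constants. Some threshold is needed: on a segment, $\kappa_d(\epsilon)=LD^2/W_d$ for small $\epsilon$, while exact line search terminates in one step.
\end{remark}

\section{Equivalence between Global Set Assumptions and Convergence Rates}\label{sec:global}
Item (a) below is the global scaling inequality. For norm balls, \cite[Theorem 4.1]{KdP21} shows that it is equivalent to uniform convexity of power type $p$, which for $p=2$ is strong convexity. That it implies fast rates is known \cite{LP66,KdP20}. The new content is the converse.

\begin{theorem}[Global Characterization]\label{th:global}
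Consider $p\geq2$, $L,c>0$, and a compact convex set $\C$ with nonempty interior. Let $\mathcal{F}$ be the set of objectives with $\inf_\C\|\nabla f\|_\star\geq c$. The four statements below are equivalent.
\begin{enumerate}[label=(\alph*)]
\item (Global scaling inequality) There is $\alpha>0$ such that, for all $x,y\in\C$ and $d\in N_\C(y)$,
\[
\ip d{y-x}\geq\alpha\|d\|_\star\|y-x\|^p .
\]
\item (Exact line search) The runs with exact line search on objectives in $\mathcal{F}$ have order $1-2/p$.
\item (Short steps) The runs with short steps on objectives in $\mathcal{F}$ have order $1-2/p$.
\item (Armijo steps) The runs with Armijo steps on objectives in $\mathcal{F}$ have order $1-2/p$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:global}]
(a) $\implies$ (b), (c), (d). Lemma \ref{lem:caps}(b) gives $\kappa^c(\epsilon)\leq4L(\alpha c)^{-2/p}\epsilon^{2/p-1}$. We conclude with Proposition \ref{prop:upper}(b) and Lemma \ref{lem:order}.

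\medskip
(b), (c) or (d) $\implies$ (a). By Lemma \ref{lem:order}, $\tau^c(\epsilon)\leq B(1+\epsilon^{2/p-1})$ for the rule in question. Theorem \ref{th:main}(a) then gives, for all $\epsilon>0$,
\[
\kappa^c(\epsilon)\leq M\max\Big\{1+\frac{LD^2}{cW},\ \tau^c(\epsilon)\Big\}\leq B'(1+\epsilon^{2/p-1}).
\]
When $\|d\|_\star=c$ we have $W_d\leq cD$, so Lemma \ref{lem:caps}(c) yields \eqref{eq:local} with the same constant for all such $d$. Item (a) follows by homogeneity.
\end{proof}

\begin{remark}
The converse uses quadratic objectives only. For instance, if Frank-Wolfe with exact line search has a uniform linear rate on the quadratics in $\mathcal{F}$, for one pair $(L,c)$, then $\C$ is strongly convex.
\end{remark}

\section{Equivalence between Local Set Assumptions and Convergence Rates}\label{sec:local}
We now fix one point and one normal vector. Item (a) below is the local scaling inequality, one of the equivalent conditions of \cite[Theorem 5.1]{KdP21}. Item (b) concerns objectives that have exactly this solution and this gradient. Items (c) and (d) cover these objectives too, since they have $\eta_f(d)=0$. They add that the rate is stable: for any other objective, it persists until the error reaches the order of the dual error of $d$.

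\begin{theorem}[Local Characterization]\label{th:local}
Consider $p\geq2$, $L>0$, a compact convex set $\C$, a point $x^*\in\C$, and $d\in N_\C(x^*)$ with $W_d>0$. The four statements below are equivalent.
\begin{enumerate}[label=(\alph*)]
\item (Local scaling inequality) \eqref{eq:local} holds for some $\alpha>0$.
\item (Short steps) The runs with short steps on objectives with $\nabla f(x^*)=-d$ have order $1-2/p$.
\item (Safe steps) For every $\lambda>0$, the runs with safe steps whose iterates all satisfy $\lambda h_t\geq\eta_f(d)$ have order $1-2/p$.
\item (Exact line search) For every $\lambda>0$, the runs with exact line search on quadratic objectives whose iterates all satisfy $\lambda h_t\geq\eta_f(d)$ have order $1-2/p$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:local}]
(a) $\implies$ (c). By Proposition \ref{prop:upper}(a) and Lemma \ref{lem:caps}(b), a stall of level $h$ in this family has length at most
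\begin{equation}\label{eq:explicit}
2+40(1+\lambda)L\alpha^{-2/p}h^{2/p-1}.
\end{equation}
Lemma \ref{lem:order} concludes.

\medskip
(c) $\implies$ (b), (d). These are subfamilies.

\medskip
(b) or (d) $\implies$ (a). The stall of Proposition \ref{prop:lower}(a) belongs to the family in (b). That of Proposition \ref{prop:lower}(b) belongs to the family in (d) with $\lambda=6800$. By Lemma \ref{lem:order}, for each $\epsilon>0$, either $\kappa_d(\epsilon)$ is below the threshold of Proposition \ref{prop:lower}, or
\[
\lfloor\kappa_d(\epsilon)/25600\rfloor\leq B\big(1+(\epsilon/200)^{2/p-1}\big).
\]
In both cases $\kappa_d(\epsilon)\leq B'(1+\epsilon^{2/p-1})$, and Lemma \ref{lem:caps}(c) gives (a).
\end{proof}

\begin{remark}
Item (d) would not imply (a) if it were restricted to objectives with $\nabla f(x^*)=-d$. In the Euclidean plane, let $\C$ be the triangle with vertices $x^*=(0,0)$, $(1,0)$ and $(0,1)$, and let $d=(0,-1)$. Then \eqref{eq:local} fails for every $p$, but exact line search terminates after a bounded number of steps. Indeed, once $2Lh_t<1$, \eqref{eq:coco} forces all oracle answers into the bottom edge. If $h_{t+1}>0$, then $\ip{\nabla f(x_{t+1})}{v_t}=\ip{\nabla f(x_{t+1})}{x_{t+1}}\geq h_{t+1}>0$. Both coordinates of $\nabla f(x_{t+1})$ are then positive, so $v_{t+1}=x^*$ and $h_{t+2}=0$.
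\end{remark}

One case remains, that of exact line search on objectives that are neither quadratic nor strongly convex. The line search can then take a long step that lowers the height while barely decreasing $f$, and this makes room for more steps towards high, distant points. The next theorem shows that this changes the exponent.

\begin{theorem}[Exact Line Search under a Local Assumption]\label{th:ls}
Consider $p>2$.
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:local} holds with $d=-\nabla f(x^*)$, then every run with exact line search satisfies $h_t\leq At^{-(p-1)/(p-2)}$, where $A$ depends only on $(\alpha,p,L,D)$.
\item There is $c_p>0$ with the following property. For every large enough $T$, there are a polytope of diameter at most $3$ in the Euclidean space $\R^{T+3}$ and an objective with $L=3$ and $\|\nabla f\|\geq1$, such that \eqref{eq:local} holds with $d=-\nabla f(x^*)$ and $\alpha=2^{-p/2}$, and some run with exact line search has $h_T\geq c_pT^{-(p-1)/(p-2)}$.
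\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:ls}]
(a) Since $\ip{\nabla f(x_t)}{x^*-v_t}\geq0$, inequality \eqref{eq:coco} gives
\[
\alpha\|v_t-x^*\|^p\leq\ip{\nabla f(x_t)-\nabla f(x^*)}{x^*-v_t}\leq\sqrt{2Lh_t}\,\|v_t-x^*\| .
\]
Also $\alpha\|x_t-x^*\|^p\leq h_t$. For $t\geq1$ we have $h_t\leq LD^2$, and $2/p\geq1/(p-1)$, so $\|v_t-x_t\|^2\leq Bh_t^{1/(p-1)}$ with $B$ depending only on $(\alpha,p,L,D)$. Hence $\bar\gamma_t\geq\min\{1,h_t^{(p-2)/(p-1)}/(LB)\}$. By \eqref{eq:sum}, stalls of level $h$ have length $\mathcal{O}(1+h^{-(p-2)/(p-1)})$, and Lemma \ref{lem:order} applies.

\medskip
(b) \emph{Parameters.} For small $\epsilon>0$, set
\[
S\triangleq\sqrt{\epsilon/10},\qquad r\triangleq(\epsilon/8)^{1/p},\qquad R\triangleq S^{1/(p-1)},\qquad N\triangleq\lfloor R^{2-p}/8\rfloor .
\]
Choose $\epsilon$ such that $R^2/(20\epsilon)=T$. It is a constant multiple of $T^{-(p-1)/(p-2)}$. For $0\leq t\leq T$, let $(R_t,\omega_t)\triangleq(r,1/2)$ if $N+1$ divides $t$, and $(R_t,\omega_t)\triangleq(R,\epsilon/R^2)$ otherwise. For large $T$ we have $r\leq R\leq1$ and $\epsilon/R_t^2\leq\omega_t\leq1/2$. We also have
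\begin{equation}\label{eq:budget}
\sum_{t=0}^T\frac\epsilon{R_t^2}\leq\frac1{20}+\Big(1+\frac T{N+1}\Big)\frac\epsilon{r^2}\leq\frac1{20}+\frac{\epsilon+R^p}{r^2}\leq\frac1{10},
\end{equation}
because $R^p$ is of order $\epsilon^{p/(2p-2)}$ and $p/(2p-2)>2/p$.

\emph{The set and the iterates.} Write points as $(\xi,w,y)\in\R^{T+1}\times\R\times\R$. Let $\C$ be the convex hull of $x^*=0$, $(0,0,1)$ and the points $V_t\triangleq(R_te_t,R_t^p/S,0)$, where $(e_t)$ is the canonical basis. Let $d\triangleq-(0,S,1)$, so that $H_d=Sw+y$. Since $R_t^{p-1}\leq S$, each vertex $V$ satisfies $H_d(V)\geq2^{-p/2}\|V\|^p$. By convexity, \eqref{eq:local} holds on $\C$.

Let $x_0\triangleq V_0$ and $x_t\triangleq(1-\omega_t)x_{t-1}+\omega_tV_t$, and write $\xi^t$ for the $\xi$-component of $x_t$. A sequence of $N$ steps with $\omega_t=\epsilon/R^2$ raises the height by at most $N\epsilon R^{p-2}\leq\epsilon/8$. A step with $\omega_t=1/2$ takes a height of at most $3\epsilon/8$ to a height of at most $\epsilon/4$. Hence $H_d(x_t)\leq3\epsilon/8$ for all $t$.

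\emph{The objective.} Define $\delta_0\triangleq\epsilon/r$ and, recursively,
\begin{equation}\label{eq:delta}
\delta_tR_t\triangleq\sum_{j<t}\min\{\delta_j,\xi^t_j\}\,\xi_j^{t-1}.
\end{equation}
Let $Z_t\triangleq\sum_{j\leq t}\delta_j\xi_j^t$. Then $Z_0=\epsilon$ and
\begin{equation}\label{eq:Z}
Z_{t-1}-Z_t=\omega_t(Z_{t-1}-\delta_tR_t)=\sum_{j<t}(\xi_j^{t-1}-\xi_j^t)\max\{\delta_j-\xi_j^t,0\}\geq0 .
\end{equation}
Thus $\delta_t\leq\epsilon/R_t\leq\xi^t_t$, and $\sum_t\delta_t^2\leq S^2$ by \eqref{eq:budget}. In \eqref{eq:Z}, the index $j$ contributes only when $\xi_j^{t-1}\leq2\xi_j^t<2\delta_j$. By telescoping, its total contribution over time is at most $2\delta_j^2$. So $Z_t\geq\epsilon-2S^2$.

Let $\varphi_\delta(a)\triangleq\max_{0\leq s\leq\delta}\{sa-s^2/2\}$. This function is convex and nondecreasing, and its derivative is the projection of $a$ onto $[0,\delta]$. Define
\[
F(\xi)\triangleq\sum_{j=0}^T\varphi_{\delta_j}(\xi_j),\qquad f(\xi,w,y)\triangleq Sw+y+S^{-2}\varphi_{S^2}\big(F(\xi)-Sw\big).
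\]
Then $f$ is convex, and $\nabla f=(0,S,1)+\chi\cdot(\nabla F,-S,0)$, where $\chi$ is the projection of $(F-Sw)/S^2$ onto $[0,1]$. Since $\nabla F$ is $1$-Lipschitz and $\|\nabla F\|\leq S$, the gradient of $f$ is $3$-Lipschitz. Also $\|\nabla f\|\geq1$ and $\nabla f(0)=-d$, so $f^*=f(0)=0$.

\emph{Verification.} We have $F(\xi^t)\geq Z_t-S^2/2\geq3\epsilon/4$. At each $x_t$, therefore, $F-Sw\geq3\epsilon/8\geq S^2$, and $\nabla f(x_t)=(\nabla F(\xi^t),0,1)$. This vector has a nonnegative inner product with every vertex, and is orthogonal to $V_{t+1}$. So $V_{t+1}$ is an oracle answer at $x_t$. By \eqref{eq:delta} and $\xi_t^t\geq\delta_t$, we have $\ip{\nabla f(x_t)}{V_t-x_{t-1}}=0$, so $x_t$ minimizes $f$ on $[x_{t-1},V_t]$. Hence $(x_t)$ is a run with exact line search, and $h_T\geq3\epsilon/8-S^2/2\geq\epsilon/4$.
\end{proof}

The run in (b) uses the freedom that the algorithm leaves in case of ties, and its dimension grows with $T$. We do not know the sharp exponent for exact line search in a fixed dimension.

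\section{Applications}\label{sec:applications}
We give three applications. Section \ref{ssec:GH} localizes the rate of \cite{GH15}. Section \ref{ssec:proj} adapts the backward construction to Euclidean projections, where it produces one run that is slow at all times. Section \ref{ssec:lp} completes the example of the $\ell_p$ balls in \cite[Section 6.1]{KdP21}.

\subsection{Objectives with Quadratic Growth}\label{ssec:GH}
Proposition \ref{prop:upper}(a) does not require $d$ to be the optimal dual solution, and we may choose a different $d$ at each level. In the next statement the gradient may vanish, and it need not be related to the direction in which $\C$ is curved.

\begin{corollary}[Curvature at One Point]\label{cor:GH}
Assume $f(x)-f^*\geq\frac\mu2\|x-x^*\|^2$ on $\C$, with $\mu>0$. Assume that \eqref{eq:local} holds at $x^*$ for some $p\geq2$ and some $d$ with $\|d\|_\star=1$. Then safe steps give $h_t=\mathcal{O}(t^{-p/(p-1)})$.
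\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:GH}]
For a stall of level $h$, let $d'\triangleq\sqrt{2\mu h}\,d$. Then $\eta_f(d')\leq\max_{r\geq0}\{\sqrt{2\mu h}\,r-\mu r^2/2\}=h$, and $d'$ satisfies \eqref{eq:local} with constant $\alpha\sqrt{2\mu h}$. By Proposition \ref{prop:upper}(a) and Lemma \ref{lem:caps}(b), the stall has length at most $2+80L(2\mu\alpha^2)^{-1/p}h^{1/p-1}$. We conclude with Lemma \ref{lem:order}.
\end{proof}

\subsection{Slow Runs for Euclidean Projections}\label{ssec:proj}
Here the norm is Euclidean, $m\geq2$ and $L=1$. For the objective below, the three step rules coincide.

\begin{theorem}[Euclidean Projections]\label{th:proj}
Let $\C\subset\R^{m-1}\times[0,\infty[$ coincide near the origin with the epigraph of a convex function $\psi\geq0$. Assume that, for some $p\geq2$ and $\alpha,\beta>0$, and all small $r>0$,
\[
\alpha r^p\leq\max_{\|u\|\leq r}\psi(u)\leq\beta r^p .
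\]
Let $f(x)=\frac12\|x-\bar x\|^2$ with $\bar x=(0,-\varrho)$.
\begin{enumerate}[label=(\alph*)]
\item If $\varrho>0$ and $p>2$, some infinite run satisfies $\inf_{t\geq1}t^{p/(p-2)}h_t>0$.
\item If $\varrho=0$, some infinite run satisfies $\inf_{t\geq1}t^{p/(p-1)}h_t>0$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:proj}]
Let $z(x)\triangleq\|x-\bar x\|-\varrho$, so that $f-f^*=\varrho z+z^2/2$. Set
\[
K\triangleq4^p\beta(4/\alpha)^{1-1/p},\qquad\zeta(z)\triangleq(\varrho+z)z^{1-2/p}.
\]
In both cases $\zeta(z)\to0$ as $z\to0$. Call $x$ \emph{centered} if $z=z(x)>0$ and the angle $\phi$ between $x-\bar x$ and $(0,1)$ is at most $Kz^{1-1/p}$. A centered point $x=(u,y)$ satisfies
\[
\|u\|\leq K\zeta(z)z^{1/p}\qquad\text{and}\qquad z\geq y\geq z\big(1-K^2\zeta(z)/2\big).
\]
Hence $\psi(u)=o(z)$, and $x$ is interior to $\C$ when $z$ is small. Fix $z_0>0$ so small that this fact, the bound $4K^2\zeta(z)\leq1$, and the estimates of the next two paragraphs hold for all centered points with $z\leq2z_0$.

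\emph{Backward step.} Let $x=(u,y)$ be centered with $z\leq z_0$. The hyperplane $P$ through $x$ orthogonal to $x-\bar x$ is the graph of an affine function $A$, with $A(0)=(\varrho+z)/\cos\phi-\varrho\leq2z$. Let $r\triangleq(4z/\alpha)^{1/p}$, and choose $a$ with $\|a\|\leq r$ and $\psi(a)\geq4z$. Then $A(a)+A(-a)\leq\psi(a)+\psi(-a)$, so one of the points $(\pm a,A(\pm a))$ is not interior to $\C$. Its distance to $x$ is at most $(r+\|u\|)/\cos\phi\leq2r$.

Let $v$ be a point of $P\setminus\operatorname{Int}(\C)$ nearest to $x$. The ball of $P$ with center $x$ and radius $\|v-x\|>0$ lies in $\C$, and $v=(a',\psi(a'))$ with $\|a'\|\leq3r$. Any $s\in\partial\psi(a')$ satisfies $r\|s\|\leq\beta(4r)^p$, that is, $\|s\|\leq Kz^{1-1/p}$. Let $n\triangleq(-s,1)$. The point $v$ minimizes $\ip n\cdot$ over $\C$, hence over the ball. So the component of $n$ parallel to $P$ is a nonnegative multiple of $x-v$. The angle $\phi'$ between $n$ and $x-\bar x$ is at most $2Kz^{1-1/p}\leq1$. The ray from $\bar x$ in direction $n$ therefore meets $P$ at a point $x^-$ such that $x\in[x^-,v]$.

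By construction, $v$ is an oracle answer at $x^-$, and $x$ minimizes $f$ on $[x^-,v]\subset P$. Since $\|x^--\bar x\|=(\varrho+z)/\cos\phi'$ and $1/\cos\phi'\leq1+\phi'^2$, we have
\begin{equation}\label{eq:back}
z\leq z(x^-)\leq z\big(1+4K^2\zeta(z)\big)\leq2z .
\end{equation}
Thus $x^-$ is centered, belongs to $\C$, and is a predecessor of $x$.

\emph{An infinite run.} Start from $(0,2^{-j}z_0)$ and step backwards until $z$ first exceeds $z_0$. This happens after finitely many steps, as otherwise arbitrarily long runs would end at the same nonoptimal point, contradicting \eqref{eq:classical}. We obtain a run of length at least $j$ that starts with $z\in]z_0,2z_0]$. The conditions defining a run with exact line search are closed. By compactness and a diagonal extraction as $j\to\infty$, there is an infinite run with $z(x_0)\in[z_0,2z_0]$ whose consecutive iterates satisfy \eqref{eq:back}.

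Let $k=1-2/p$ in case (a) and $k=2-2/p$ in case (b), so that $4K^2\zeta(z)\leq Bz^k$ on $[0,2z_0]$ for some $B$. Using $(1+a)^{-k}\geq1-ka$ in \eqref{eq:back}, we get $z(x_{t+1})^{-k}\leq z(x_t)^{-k}+kB$. Hence $z(x_t)\geq(z_0^{-k}+kBt)^{-1/k}$. We conclude with $h_t\geq\varrho z(x_t)$ in case (a) and $h_t=z(x_t)^2/2$ in case (b).
\end{proof}

If \eqref{eq:local} also holds at the origin with $d=(0,-1)$ and the same $p$, these bounds match Theorem \ref{th:local} and Corollary \ref{cor:GH}. This is the case for the $\ell_p$ ball at a canonical basis vector. So item (b) gives the exponents of \cite{HDZ26,HRP26} by one argument, which also covers $2<p<3$.

\subsection{The Rate on $\ell_p$ Balls}\label{ssec:lp}
For $p>2$, \cite[Corollary 6.2]{KdP21} gives linear convergence on the $\ell_p$ ball when the gradient does not vanish and the solution has no zero coordinate. This condition on the coordinates is exactly the right one.

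\begin{corollary}[Dichotomy on $\ell_p$ Balls]\label{cor:lp}
Consider $p>2$, the unit $\ell_p$ ball $\C$, a point $x^*\in\partial\C$, and its normal vector $d=(|x_i^*|^{p-2}x_i^*)_i$. Run Frank-Wolfe with Armijo steps on objectives with $\nabla f(x^*)=-d$.
\begin{enumerate}[label=(\alph*)]
\item If $x^*$ has no zero coordinate, convergence is linear.
\item Otherwise $h_t=\mathcal{O}(t^{-p/(p-2)})$, and for some quadratic objective there is an infinite run with $\inf_{t\geq1}t^{p/(p-2)}h_t>0$.
\end{enumerate}
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:lp}]
(a) This is the case treated in \cite{KdP21}, and we include a short proof. Convexity of $s\mapsto s^{p/2}$ gives $|a|^p\geq|b|^p+p|b|^{p-2}b(a-b)+\frac p2|b|^{p-2}(a-b)^2$. Summing over coordinates yields $\ip d{x^*-x}\geq\frac12\sum_i|x_i^*|^{p-2}(x_i-x_i^*)^2$ on $\C$. So \eqref{eq:local} holds with power $2$, and Theorem \ref{th:local} applies.

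(b) The ball is uniformly convex of power type $p$ \cite{Cla36}, so Theorem \ref{th:local} gives the upper bound. Suppose $x_j^*=0$. By H\"older's inequality, the map $x\mapsto(x_j,1-\ip dx)$ sends $\C$ into $\{(u,y)~|~|u|^p+|1-y|^p\leq1\}$. It is onto, since $ue_j+(1-y)x^*$ is a preimage of $(u,y)$. This planar set satisfies the assumption of Theorem \ref{th:proj}, with $\psi(u)=1-(1-|u|^p)^{1/p}$. The run obtained for $\varrho=1$ lifts to a run on $\C$ for a quadratic with $\nabla f(x^*)=-d$, namely $f(x)=\frac12x_j^2+\frac12(2-\ip dx)^2$.
\end{proof}

{\small
\begin{thebibliography}{HDZ+26}

\bibitem[CC68]{CC68} M.~D. Canon and C.~D. Cullum. A tight upper bound on the rate of convergence of Frank-Wolfe algorithm. \emph{SIAM Journal on Control}, 6(4):509--516, 1968.

\bibitem[Cla36]{Cla36} J.~Clarkson. Uniformly convex spaces. \emph{Transactions of the American Mathematical Society}, 40(3):396--414, 1936.

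\bibitem[DR70]{DR70} V.~F. Demyanov and A.~M. Rubinov. \emph{Approximate Methods in Optimization Problems}. Elsevier, 1970.

\bibitem[Dun79]{Dun79} J.~Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. \emph{SIAM Journal on Control and Optimization}, 17(2):187--211, 1979.

\bibitem[Dun80]{Dun80} J.~Dunn. Convergence rates for conditional gradient sequences generated by implicit step length rules. \emph{SIAM Journal on Control and Optimization}, 18(5):473--487, 1980.

\bibitem[FW56]{FW56} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[GH15]{GH15} D.~Garber and E.~Hazan. Faster rates for the Frank-Wolfe method over strongly-convex sets. In \emph{International Conference on Machine Learning}, 2015.

\bibitem[GL26]{GL26} B.~Grimmer and N.~Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. \emph{arXiv:2602.22608}, 2026.

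\bibitem[HDZ+26]{HDZ26} J.~Halbey, D.~Deza, M.~Zimmer, C.~Roux, B.~Stellato, and S.~Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. \emph{arXiv:2602.04378}, 2026.

\bibitem[HRP26]{HRP26} J.~Halbey, C.~Roux, and S.~Pokutta. Curvature-dependent lower bounds for Frank-Wolfe. \emph{arXiv:2605.10595}, 2026.

\bibitem[Jag13]{Jag13} M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{International Conference on Machine Learning}, 2013.

\bibitem[KdP20]{KdP20} T.~Kerdreux, A.~d'Aspremont, and S.~Pokutta. Projection-free optimization on uniformly convex sets. \emph{arXiv:2004.11053}, 2020.

\bibitem[KdP21]{KdP21} T.~Kerdreux, A.~d'Aspremont, and S.~Pokutta. Local and global uniform convexity conditions. \emph{arXiv:2102.05134}, 2021.

\bibitem[Lan13]{Lan13} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. \emph{arXiv:1309.5550}, 2013.

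\bibitem[LP66]{LP66} E.~S. Levitin and B.~T. Polyak. Constrained minimization methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 6(5):1--50, 1966.

\bibitem[Nes18]{Nes18} Yu.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.

\bibitem[Opt26]{Opt26} The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. \emph{arXiv:2612.16902}, 2026.

\bibitem[Pe\~n23]{Pen23} J.~Pe\~na. Affine invariant convergence rates of the conditional gradient method. \emph{SIAM Journal on Optimization}, 33(4), 2023.

\bibitem[Pok26]{Pok26} S.~Pokutta. Frank-Wolfe beyond $1/t$ convergence. \emph{arXiv:2604.28006}, 2026.

\bibitem[Wol70]{Wol70} P.~Wolfe. Convergence theory in nonlinear programming. In \emph{Integer and Nonlinear Programming}, pages 1--36. North-Holland, 1970.

\bibitem[YY26]{YY26} H.~Yang and M.~Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. \emph{arXiv:2611.25007}, 2026.

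\end{thebibliography}}

\end{document}
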